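# One-Way Rules on Unknown Individuals in Terminological Knowledge Representation Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule $C\Rightarrow D$ declares an object to be a $D$ once it is known to be a $C$, and it has no contrapositive. We ask what happens to reasoning in $\mathcal{ALCNR}$-knowledge bases when such rules are applied also to unknown individuals, represented as ground terms over unary Skolem functions. First, instance checking becomes undecidable, for one fixed knowledge base and a single rule between two concept names. One role name $P$ and the number restriction $(\le 1\,P)$ suffice. With role conjunction, the result also holds without Skolemization, when unknown individuals are identified by chains of functional roles. Second, reasoning with a given number of rounds of rule applications is decidable, but not elementary. Third, if no at-most restriction arises, as in $\mathcal{ALC}$ and $\mathcal{ALCR}$, reasoning is 2EXPTIME-complete. This last result extends from rules to arbitrary open defaults under Reiter's semantics, with the same Skolemization.

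## 1. Introduction

Terminological knowledge representation systems such as CLASSIC and LOOM let the user add *rules* to a knowledge base (KB). A rule differs from an inclusion statement in two respects:

1. It is *one-way*. It fires when its premise is known, and supports neither contraposition nor reasoning by cases.
2. It is applied only to *known individuals*, those that have a name in the KB.

The second restriction is hard to justify. If John's mother is known to be a professor, a rule about professors should apply to her whether or not she has a name.

Buchheit, Donini, and Schaerf (1993) proved that reasoning with general inclusions is decidable in $\mathcal{ALCNR}$. In their closing discussion they infer that rules can safely be applied to unknown individuals, that is, to the variables of their calculus. They contrast this with a negative result of Baader and Hollunder (1995, first published in 1992) for a language with agreements between attribute chains.

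Their inference is correct if a rule fires separately in each branch of the calculus. But then a rule between concept names is just an inclusion, and both restrictions have been dropped (see Section 5.1). This leaves a question that does not appear to have been studied: *does $\mathcal{ALCNR}$ remain decidable if we drop the second restriction and keep the first?*

We show that it does not, and that the cause is the at-most restriction. The following table gives the complexity of satisfiability and instance checking. The first two rows follow from known results (see Tobies, 2001), and the third is proved here.

| Rules are | $\mathcal{ALC}$, $\mathcal{ALCR}$ | $\mathcal{ALCN}$, $\mathcal{ALCNR}$ |
|---|---|---|
| applied to known individuals only | EXPTIME-complete | EXPTIME-complete |
| read as inclusions | EXPTIME-complete | EXPTIME-complete |
| one-way, applied to all Skolem terms | **2EXPTIME-complete** | **undecidable** |

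An at-most restriction allows two successors of an object to coincide in some models. Reasoning by cases can then move a fact from one branch of the tree of unknown individuals to the next. A rule turns the conclusion of this case analysis into an unconditional fact, which can be moved again. In this way rules compute on a grid, although the language cannot describe one.

The 2EXPTIME upper bound covers all of Reiter's default logic. Defaults in concept languages have commonly been confined to known individuals in order to obtain decidability. For $\mathcal{ALC}$ with unary Skolem functions, this is unnecessary.

Section 2 defines the semantics of rules. Section 3 proves undecidability and treats a bounded number of rounds. Section 4 deals with the absence of at-most restrictions. Section 5 compares the results with earlier work, and Section 6 discusses their consequences and limits.

## 2. Preliminaries

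### 2.1 Concept Languages and Knowledge Bases

Concepts of $\mathcal{ALCNR}$ are built from concept names, $\top$ and $\bot$ by $\sqcap$, $\sqcup$, $\neg$, $\forall R.C$, $\exists R.C$, $(\ge n\,R)$ and $(\le n\,R)$. A role $R$ is a conjunction of role names, which we identify with a nonempty set of names. Numbers are written in binary. The language $\mathcal{ALCN}$ lacks role conjunction, $\mathcal{ALCR}$ lacks number restrictions, and $\mathcal{ALC}$ lacks both.

A KB $\Sigma=\langle\mathcal T,\mathcal A\rangle$ consists of a finite set $\mathcal T$ of inclusions $C\sqsubseteq D$ and a finite set $\mathcal A$ of assertions $C(a)$ and $R(a,b)$. The semantics is the usual one, with unique names for individuals. We assume that $\mathcal A$ mentions some individual. A concept is *simple* if only concept names are complemented in it, and ${\sim}C$ denotes the simple form of $\neg C$.

As in (Buchheit et al., 1993), $\Sigma$ is translated into constraints $\forall x.\,x{:}\,\neg C\sqcup D$, $a{:}\,C$, $aPb$ and $a\neq b$, with all concepts in simple form. We use their Theorems 3.11 and 3.12: satisfiability of $\mathcal{ALCNR}$-KBs is decidable, in nondeterministic exponential time.

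### 2.2 Rules

A *rule system* is a KB together with a finite set of rules $C\Rightarrow D$.

A variable of the calculus is generated from an existing object and a concept $\exists R.C$ or $(\ge n\,R)$. To speak of the same variable in different models, we name it by its origin. In the constraints of $\Sigma$, and in the simple forms of the conclusions of rules, we *label* each occurrence of $\exists R.C$ with a new unary function symbol $f$. We label each occurrence of $(\ge n\,R)$ with $n$ new symbols.

An interpretation assigns a total function to each symbol, and we write $d\cdot f$ for the value of $f$ at $d$. The labelled concept $\exists_fR.C$ holds at $d$ if $d\cdot f$ is an $R$-successor of $d$ and belongs to $C$. A labelled $(\ge n\,R)$ holds at $d$ if its symbols yield $n$ distinct $R$-successors of $d$. A labelled concept implies its unlabelled version. Conversely, in any interpretation the functions can be chosen so that the two coincide.

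Let $\mathcal F$ be the set of symbols, $S_0$ the labelled constraints of $\Sigma$, and $D^s$ the labelled form of a conclusion $D$. A *term* is an expression $a\cdot w$, with $a$ an individual and $w\in\mathcal F^*$. Distinct terms may denote the same element. Put

$$S_{k+1}=S_k\cup\{\,t{:}\,D^s \mid C\Rightarrow D\text{ is a rule, } t \text{ is a term, } S_k\models t{:}\,C\,\}.$$

The *closure* is $S_\omega=\bigcup_k S_k$. By compactness, it is the least superset of $S_0$ closed under the rules. The system is *satisfiable* if $S_\omega$ is, and it *entails* $C(a)$ if $S_\omega\models a{:}\,C$. Unsatisfiability and entailment are recursively enumerable (r.e.). This is Reiter's (1980) semantics for open defaults without justifications, using unary Skolem functions.

**Example 2.1** Consider the inclusion $\top\sqsubseteq\exists\mathtt{MOTHER}.\top$, the assertions $(\forall\mathtt{MOTHER}.\mathtt{Prof})(\mathtt{john})$ and $\neg\mathtt{Graduate}(\mathtt{bob})$, and the rule $\mathtt{Prof}\Rightarrow\mathtt{Graduate}$. The system entails $(\exists\mathtt{MOTHER}.\mathtt{Graduate})(\mathtt{john})$, which would be missed if the rule applied to known individuals only. It does not entail $\neg\mathtt{Prof}(\mathtt{bob})$, which would follow if the rule were an inclusion. □

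## 3. Undecidability Result

### 3.1 Two successors that may coincide

We need objects with two successors, and a concept $E$ that forces the successors to be equal. Either of the following *frames* provides them, where $i\in\{0,1\}$.

| | Frame N | Frame NR |
|---|---|---|
| inclusion | $\top\sqsubseteq\exists P.L_0\sqcap\exists P.L_1$ | $\top\sqsubseteq\exists P_0.\top\sqcap\exists P_1.\top\sqcap(\le1\,P_0)\sqcap(\le1\,P_1)$ |
| $[i]C$ | $\forall P.(\neg L_i\sqcup C)$ | $\forall P_i.C$ |
| $\langle i\rangle C$ | $\exists P.(L_i\sqcap C)$ | $\exists P_i.C$ |
| $E$ | $(\le 1\,P)$ | $\exists(P_0\sqcap P_1).\top$ |

We call the two function symbols of the frame inclusion $0$ and $1$. For a binary word $w=i_1\cdots i_l$, let $[w]C$ abbreviate $[i_1]\cdots[i_l]C$, and define $\langle w\rangle C$ likewise. In every model of the labelled frame inclusion,

$$d\in[w]C\ \Longrightarrow\ d\cdot w\in C\ \Longrightarrow\ d\in\langle w\rangle C,\qquad\quad d\in E\ \Longrightarrow\ d\cdot0=d\cdot1. \tag{1}$$

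Our KBs have one individual $a$. Their inclusions have $[w]$ only on the right and $\langle w\rangle$ only on the left. Hence any further function symbols come from occurrences of $E$ in Frame NR. For a term $t=a\cdot w$, let $\pi(t)$ be the binary word obtained from $w$ by replacing these further symbols with $0$.

Countermodels will be built as follows. Given a set $M$ of binary words, define

$$d\cdot0=d0,\qquad d\cdot 1=\begin{cases}d0&\text{if }d\in M,\\ d1&\text{otherwise,}\end{cases}\qquad h_M(w)=\varepsilon\cdot w.$$

The *tree folded at $M$* has the image of $h_M$ as its domain. It interprets $a$ as $\varepsilon$, and every further symbol as it interprets $0$. In Frame NR, $P_i$ is the graph of the map $d\mapsto d\cdot i$. In Frame N, $P$ is the union of the two graphs and $L_i$ is the image of $d\mapsto d\cdot i$.

**Lemma 3.1 (Folding)** *The tree folded at $M$ satisfies the labelled frame inclusion. In it, each of $[i]C$ and $\langle i\rangle C$ holds at $d$ iff $d\cdot i\in C$. The concept $E$ holds at $d$ iff $d\in M$. A term $t$ denotes $h_M(\pi(t))$.*

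*Proof.* Every element other than $\varepsilon$ has exactly one predecessor, obtained by deleting its last letter. So in Frame N the only $P$-successor of $d$ in $L_i$ is $d\cdot i$. The rest is immediate from the definitions. □

### 3.2 Simulation of counter machines

Our machines have states $1,\dots,k$, some of them final, and two counters. An instruction leads from a state $q$ to a state $r$ and performs one of six partial operations:

- *up*: $(m,n)\mapsto(m,n+1)$, and its inverse *down*;
- *right*: $(m,n+1)\mapsto(m+1,n)$, and its inverse *left*;
- the tests $m=0$ and $n=0$.

We call *right* and *left* *transfers*, and impose two conditions.

1. Each state $q$ has a parity $p(q)\in\{0,1\}$, and an instruction changes the parity iff it is a transfer.
2. A state with a transfer instruction has no other instruction and is not final.

A *configuration* is a triple $(q,m,n)$ with $m\equiv p(q)\pmod 2$. Its *code* is the word $0^m1^{n+1}0^q$. Let $H$ be the set of codes of configurations from which some computation reaches a final state.

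We fix a machine for which $H$ is r.e.-complete. To obtain one, start from a universal two-counter machine (Minsky, 1967). Increment the first counter by *up, right*. Replace a test-and-decrement of it by a choice between the test $m=0$ and the sequence *up, left, down, down*. Finally, duplicate the states to record the parity of $m$.

The KB $\Sigma$ consists of a frame inclusion, the assertions $\mathsf{Spine}_0(a)$ and $\mathsf{First}(a)$, and two groups of inclusions. The first group is, for $p\in\{0,1\}$:

$$\mathsf{Spine}_p\sqsubseteq[0]\mathsf{Spine}_{1-p},\qquad \mathsf{Spine}_p\sqcup\mathsf{Col}_p\sqsubseteq[1]\mathsf{Col}_p,\qquad \mathsf{First}\sqsubseteq[1]\mathsf{First},$$

$$\mathsf{Spine}_p\sqsubseteq E\sqcup(Z_p\sqcap[0]Z_p),\qquad Z_p\sqsubseteq[1]Z_p.$$

Think of the terms $a\cdot0^m1^n$ with a fixed $m$ as a column. The last two inclusions say that two adjacent columns are either identified or both marked.

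The second group has one inclusion for each final state $q$ and one for each instruction from $q$ to $r$, where $p=p(q)$:

| | |
|---|---|
| final | $\mathsf{Col}_p\sqsubseteq[0^q]A$ |
| *up* | $\mathsf{Col}_p\sqcap\langle10^r\rangle B\sqsubseteq[0^q]A$ |
| *down* | $\mathsf{Col}_p\sqcap\langle0^r\rangle B\sqsubseteq[10^q]A$ |
| $m=0$ | $\mathsf{Col}_p\sqcap\mathsf{First}\sqcap\langle0^r\rangle B\sqsubseteq[0^q]A$ |
| $n=0$ | $\mathsf{Spine}_p\sqcap\langle10^r\rangle B\sqsubseteq[10^q]A$ |
| *right* | $\mathsf{Col}_p\sqcap\langle1\rangle(Z_p\sqcup\langle0^r\rangle B)\sqsubseteq[10^q]A$ |
| *left* | $\mathsf{Col}_p\sqcap(Z_{1-p}\sqcup\langle0^r\rangle B)\sqsubseteq[0^q]A$ |

The only rule is $A\Rightarrow B$.

**Lemma 3.2 (Firing)** *If $u\in H$, then $a\cdot u{:}\,B$ is in $S_\omega$.*

*Proof.* Take any model of $S_\omega$. By (1), $a\cdot0^m\in\mathsf{Spine}_{m\bmod2}$, $a\cdot0^m1^{n+1}\in\mathsf{Col}_{m\bmod2}$ and $a\cdot1^n\in\mathsf{First}$. Moreover, for every $j\ge0$ one of the following holds:

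(i) $a\cdot0^j1w=a\cdot0^{j+1}w$ for all $w$;

(ii) $a\cdot0^j1^l$ and $a\cdot0^{j+1}1^l$ are in $Z_{j\bmod2}$ for all $l$.

We show that $a\cdot u\in A$, by induction on the length of a computation reaching a final state. Since the model is arbitrary, the rule then fires. For a final state, or a first step that is not a transfer, the claim follows directly from the corresponding inclusion and the induction hypothesis.

Suppose the first step is *right*, from $(q,m,n+1)$ to $(r,m+1,n)$. By induction, $a\cdot0^{m+1}1^{n+1}\in\langle0^r\rangle B$. Taking $j=m$, in both cases $a\cdot0^m1^{n+2}\in Z_p\sqcup\langle0^r\rangle B$. The inclusion, applied at $a\cdot0^m1^{n+1}$, gives $a\cdot0^m1^{n+2}0^q\in A$.

Suppose it is *left*, from $(q,m+1,n)$ to $(r,m,n+1)$. By induction, $a\cdot0^m1^{n+2}\in\langle0^r\rangle B$. Taking $j=m$, in both cases $a\cdot0^{m+1}1^{n+1}\in Z_{1-p}\sqcup\langle0^r\rangle B$. Hence $a\cdot0^{m+1}1^{n+1}0^q\in A$. □

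For the converse we use models with at most one fold. For $j\ge0$, let $\mathcal I_j$ be the tree folded at $\{0^j\}$. Its map $h_j$ replaces a prefix $0^j1$ by $0^{j+1}$ and fixes all other words. Let $\mathcal I_{-1}$ be the tree folded at $\emptyset$, so that $h_{-1}$ is the identity.

In $\mathcal I_j$ we interpret concept names as the images under $h_j$ of the following sets, where $m,n\ge0$ and congruences are modulo 2:

$$\mathsf{Spine}_p:\{0^m\mid m\equiv p\},\qquad\mathsf{Col}_p:\{0^m1^{n+1}\mid m\equiv p\},\qquad\mathsf{First}:1^*,$$

$$Z_p:\{0^m1^n,\ 0^{m+1}1^n\mid m\equiv p,\ m\ne j\},\qquad B:H.$$

We interpret $A$ as the least set satisfying the second group of inclusions. This set exists because $A$ occurs only on their right-hand sides.

**Lemma 3.3 (Countermodels)**

1. *Each $\mathcal I_j$ satisfies $S_0$ and all constraints $t{:}\,B$ with $\pi(t)\in H$.*
2. *Each $h_j$ is injective on codes.*
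3. *For every binary word $v\notin H$, there is a $j$ with $h_j(v)\notin A^{\mathcal I_j}$.*

*Proof.* 1. This follows from Lemma 3.1 and the identity $h_j(wi)=h_j(w)\cdot i$. For the disjunctive inclusion, note that $0^m$ satisfies $E$ if $m=j$, and $Z_{m\bmod2}\sqcap[0]Z_{m\bmod2}$ otherwise.

2. Two distinct codes with the same image would be $0^j1^{l+2}0^q$ and $0^{j+1}1^{l+1}0^q$. But $j$ and $j+1$ cannot both have parity $p(q)$.

3. If $v\notin A^{\mathcal I_{-1}}$ we are done. Otherwise some inclusion for a state $q$ puts $v$ into $A$ in $\mathcal I_{-1}$. Its first conjunct shows that $v$ is the code of a configuration $c$ with state $q$. The inclusion must belong to a transfer. In every other case it shows that $q$ is final or that $c$ has a successor with code in $H$, contradicting $v\notin H$.

This transfer is applicable to $c$. For *right*, the form of the inclusion makes the second counter positive. For *left*, suppose that the first counter is zero. Then $p(q)=0$, $p(r)=1$, and the inclusion was applied at a word $1^{n+1}$. This word is not in $Z_1$, and $1^{n+1}0^r$ is not a code, so the left-hand side fails.

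Let $c'$ be the successor of $c$, with state $r$. Its code is not in $H$. The counters of $c$ and $c'$ are $(j,l+1)$ and $(j+1,l)$ in some order. We now work in $\mathcal I_j$ and put $d=0^{j+1}1^{l+1}$. The codes of $c$ and $c'$ have images $d0^q$ and $d0^r$. By point 2, $d0^r\notin B$. The preimages of $d$ begin with exactly $j$ or $j+1$ zeros, so $d\notin Z_{j\bmod2}$. Therefore

$$d\notin Z_{j\bmod2}\sqcup\langle0^r\rangle B. \tag{2}$$

Suppose that an inclusion for a state $s$, applied at an element $e$, puts $d0^q$ into $A$. Let $e'=e$ if its right-hand side is $[0^s]A$, and $e'=e\cdot1$ if it is $[10^s]A$. Then $e'\in0^*1^*$ and $e'0^s=d0^q$, which forces $e'=d$ and $s=q$. By condition 2 on machines, the inclusion belongs to the transfer of $q$. We have $p(q)\equiv j$ for *right* and $1-p(q)\equiv j$ for *left*. In both cases the left-hand side contradicts (2). Hence $h_j(v)=d0^q\notin A$. □

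**Theorem 3.4 (Undecidability)** *For either frame and every code $u$, the following are equivalent:*

1. *$u\in H$;*
2. *$\Sigma$ with the rule $A\Rightarrow B$ entails $(\langle u\rangle B)(a)$;*
3. *$\Sigma$ with the rule $A\Rightarrow B$ and the additional assertion $([u]\neg B)(a)$ is unsatisfiable.*

*Hence entailment and unsatisfiability are r.e.-complete for rule systems in $\mathcal{ALCN}$ and in $\mathcal{ALCNR}$.*

*Proof.* If $u\in H$, then points 2 and 3 follow from Lemma 3.2 and (1).

If $u\notin H$, let $S=S_0\cup\{a{:}\,[u]\neg B\}\cup\{t{:}\,B\mid\pi(t)\in H\}$. Every $\mathcal I_j$ is a model of $S$, by points 1 and 2 of Lemma 3.3. By point 3, $S\models t{:}\,A$ implies $\pi(t)\in H$. So $S$ is closed under the rule, and it contains the closures of both systems. The model $\mathcal I_{-1}$ now refutes points 2 and 3. □

Skolemization is sensitive to syntax, so one might suspect it of causing this result. It does not. Under the *chain semantics* there are no function symbols. Instead, for any individual $a$ and any sequence of role names, a rule $C\Rightarrow D$ adds the assertion $(\forall Q_1.\cdots\forall Q_l.D)(a)$ whenever $(\forall Q_1.\cdots\forall Q_l.C)(a)$ is entailed.

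**Corollary 3.5** *For Frame NR, the equivalences of Theorem 3.4 also hold under the chain semantics.*

*Proof.* In Frame NR each chain of $P_0$ and $P_1$ leads from $a$ to exactly one element. Read $a\cdot w$ as that element. Then (1) holds, and $a\cdot w{:}\,C$ is equivalent to $([w]C)(a)$. The proofs above apply with $\{([w]B)(a)\mid w\in H\}$ as the closed set of conclusions. □

Thus undecidability arises as soon as rules apply to objects with a definite description such as "the father of John's mother".

### 3.3 A bounded number of rounds

Undecidability requires unbounded iteration. To prove this, we show that each $S_k$ can be expressed by an ordinary KB.

Represent each symbol $f$ by a new role name $F_f$, with the inclusion $\top\sqsubseteq\exists F_f.\top\sqcap(\le1\,F_f)$. Then $\exists_fR.C$ can be written $\exists(F_f\sqcap R).C$. A concept $(\ge n\,R)$ with labels $f_1,\dots,f_n$ becomes the conjunction of all $\exists(F_{f_i}\sqcap R).\top$ and all $(\le0\ F_{f_i}\sqcap F_{f_j})$ with $i<j$. So $S_0$ is an $\mathcal{ALCNR}$-KB.

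**Lemma 3.6 (Regularity)** *Let $\Sigma'$ be an $\mathcal{ALCNR}$-KB containing the inclusions for the roles $F_f$. For an individual $a$ and a concept $C$, the language $\{w\in\mathcal F^*\mid\Sigma'\models a\cdot w{:}\,C\}$ is effectively regular.*

*Proof.* Add the assertion $N(b)$ for every individual $b$, where $N$ is a new concept name. The *profile* of an element says which subconcepts of $\Sigma'$ and $C$ it satisfies. We regard a profile as a concept.

We use the following operation. Let $e$ be a successor of $d$ in a model of the TBox, and let $e'$ have the same profile as $e$ in a disjoint model of the TBox. In the union of the two models, redirect to $e'$ all edges from $d$ to $e$. By induction on concepts, no profile changes. So the TBox still holds. If the first model satisfied the ABox and $e$ is unnamed, the ABox also still holds.

A *diagram* is a set of assertions, consistent with $\Sigma'$, of the following form. It gives a profile to every individual. For every individual $b$ and symbol $f$, it contains either one assertion $F_f(b,c)$, or one assertion $(\exists F_f.\tau)(b)$ where the profile $\tau$ excludes $N$.

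We build a nondeterministic automaton for the complement of the language. Its states are the profiles and the pairs $(\delta,b)$ of a diagram and an individual. It starts in any $(\delta,a)$. On reading $f$, it moves from $(\delta,b)$ to $(\delta,c)$ or to $\tau$, as $\delta$ prescribes. It moves from $\tau$ to $\tau'$ if $\tau\sqcap\exists F_f.\tau'$ is satisfiable w.r.t. the TBox. A state is accepting if its profile excludes $C$. The automaton is computable, since KB-satisfiability is decidable.

A countermodel for $a\cdot w{:}\,C$, with $N$ interpreted as the set of named elements, gives an accepting run on $w$. Conversely, take an accepting run. Choose a model of $\Sigma'\cup\delta$, and a model of the TBox for each transition between profiles. Join them by redirection, starting from the end of the run. The edges redirected in the model of $\Sigma'\cup\delta$ lead to an element outside $N$, so the ABox is preserved. The result is a countermodel. □

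A deterministic automaton can be *installed* at $a$. We use its states as new concept names, assert the initial state of $a$, and add $Q\sqsubseteq\forall F_f.Q'$ for each transition from $Q$ to $Q'$ on $f$. Adding $Q\sqsubseteq D$ for all accepting states $Q$ then expresses exactly the constraints $a\cdot w{:}\,D$ for the accepted words $w$. For the converse direction, interpret $Q$ as the set of elements $a\cdot w$ such that $w$ leads to $Q$. Over a frame we do the same with $Q\sqsubseteq[i]Q'$.

**Theorem 3.7 (Bounded rounds)** *Given an $\mathcal{ALCNR}$ rule system, a number $k$ in unary and an assertion $C(a)$, it is decidable whether $S_k\models a{:}\,C$. The problem is not elementary, even in $\mathcal{ALCN}$.*

*Proof.* *Decidability.* Suppose that $S_k$ is expressed by a KB, up to auxiliary concept names. For each rule and each individual, compute the language of Lemma 3.6 for the premise. Install an automaton that asserts the labelled conclusion on this language. The resulting KB expresses $S_{k+1}$.

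*Lower bound.* It is not elementary to decide whether a monadic second-order sentence holds in some nonempty finite linear order (Stockmeyer, 1974). Write the sentence as $Q_1X_1\cdots Q_kX_k\,\psi$, where the $X_i$ are set variables and $\psi$ is a Boolean combination of inclusion, singleton and precedence atoms.

A word of *level $i$* is a nonempty sequence of blocks, each made of $k$ pairs of bits. In each block the first $i$ pairs are $01$ or $10$, and the others are $00$. Such a word encodes a linear order with values for $X_1,\dots,X_i$. An *extension* of a word of level $i-1$ is a word of level $i$ that differs from it only in the $i$-th pairs. Let $U_i$ be the set of words of level $i$ that satisfy $Q_{i+1}X_{i+1}\cdots Q_kX_k\,\psi$. We must decide whether $U_0\neq\emptyset$.

Take either frame. Install automata that assert $B_k$ on $U_k$, $\mathsf{Lev}_i$ on the words of level $i$, and $\mathsf{Pos}_i$ on the words of length $2(i-1)$ modulo $2k$. These automata are computable in exponential time. For $1\le i\le k$, add

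$$Z_i\sqsubseteq[0]Z_i\sqcap[1]Z_i,\qquad\mathsf{Pos}_i\sqsubseteq\begin{cases}Z_i\sqcup(E\sqcap[0]E)&\text{if }Q_i=\exists,\\ Z_i\sqcup E\sqcup[0]E&\text{if }Q_i=\forall,\end{cases}$$

and the rule $\mathsf{Lev}_{i-1}\sqcap(Z_i\sqcup B_i)\Rightarrow B_{i-1}$. Finally, add $B_0\sqcup\langle0\rangle W\sqcup\langle1\rangle W\sqsubseteq W$. We claim that $S_k\models a{:}\,W$ iff $U_0\ne\emptyset$.

First we show, by downward induction on $i$, that $S_{k-i}\models a\cdot v{:}\,B_i$ for all $v\in U_i$. Let $v\in U_{i-1}$, and take a model of $S_{k-i}$ in which $a\cdot v\notin Z_i$. Consider the element $d$ reached by a prefix of $v$ that ends just before an $i$-th pair. Then $d\in\mathsf{Pos}_i$ and $d\notin Z_i$.

- If $Q_i=\exists$, then $d\cdot00=d\cdot01=d\cdot10$. So $a\cdot v=a\cdot v'$ for every extension $v'$ of $v$.
- If $Q_i=\forall$, then $d\cdot00$ equals $d\cdot01$ or $d\cdot10$. So $a\cdot v=a\cdot v'$ for some extension $v'$ of $v$.

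In both cases $a\cdot v=a\cdot v'$ for some $v'\in U_i$, and so $a\cdot v\in B_i$. The premise of the rule is therefore entailed at $a\cdot v$, which completes the induction. If $U_0\neq\emptyset$, it follows that $S_k\models a{:}\,W$.

For the converse, we show that $S=S_0\cup\{t{:}\,B_i\mid i<k,\ \pi(t)\in U_i\}$ is closed under the rules. We use folded trees. In them, $B_i$ is the image of $U_i$, and the concept names of the automata are the images of their languages. Unless stated otherwise, $W$ and all $Z_i$ are the whole domain.

Let $v\notin U_{i-1}$. If $v$ is not of level $i-1$, the tree folded at $\emptyset$ refutes the premise of the $i$-th rule at $v$. Otherwise, choose a set $\Pi$ of positions as follows. It contains all positions beyond the end of $v$. If $Q_i=\exists$, it also contains both positions of each $i$-th pair. If $Q_i=\forall$, we pick an extension $v'\notin U_i$, and $\Pi$ also contains the positions where $v'$ differs from $v$.

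Fold the tree at all words $d$ with $|d|+1\in\Pi$. The folding map $h$ then sets the positions in $\Pi$ to $0$. By the choice of $\Pi$, putting $Z_i=\emptyset$ gives a model of $S$. The words of level $i$ with the same image as $v$ are the extensions of $v$ if $Q_i=\exists$, and only $v'$ if $Q_i=\forall$. None of them is in $U_i$. So $h(v)\notin Z_i\sqcup B_i$, and the premise is refuted.

Thus $S_k\subseteq S$. If $U_0=\emptyset$, the tree folded at $\emptyset$ with $W=\emptyset$ is a model of $S$, so $S_k\not\models a{:}\,W$. □

## 4. Decidability without At-Most Restrictions

We now generalize rules to *defaults* $C:J_1,\dots,J_l\,/\,D$, with premise $C$, justifications $J_1,\dots,J_l$ and conclusion $D$. A rule is a default with $l=0$. Conclusions are labelled as before. An *instance* of a default is its application to a term.

Let $\mathrm{Th}$ denote first-order deductive closure. For a set $\mathcal E$ of sentences, let $X_{\mathcal E}$ be the least set $X$ that contains $t{:}\,D^s$ whenever $S_0\cup X\models t{:}\,C$ and no $t{:}\,\neg J_i$ is in $\mathcal E$. Following Reiter (1980), $\mathcal E$ is an *extension* if $\mathcal E=\mathrm{Th}(S_0\cup X_{\mathcal E})$. A rule system has the single extension $\mathrm{Th}(S_\omega)$.

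An input consists of a KB, a finite set of defaults and a query $C_0(a)$. Let $cl$ be the set of subconcepts of:

- the concepts in $S_0$ and the labelled conclusions;
- the simple forms of the justifications;
- the concepts ${\sim}C$, for $C$ a premise or $C_0$.

The input is *merge-free* if $cl$ contains no at-most restriction. Every $\mathcal{ALCR}$ input is merge-free. We assume merge-freeness throughout this section.

### 4.1 The procedure and its correctness

For $\tau\subseteq cl$ and a role $R$, put $\tau/R=\{D\mid\forall R'.D\in\tau,\ R'\subseteq R\}$. We call $\tau$ a *type* if the following hold.

1. It contains every $C$ with $\forall x.\,x{:}\,C$ in $S_0$. It contains neither $\bot$ nor a concept name together with its complement.
2. It contains both conjuncts of each of its conjunctions, and a disjunct of each of its disjunctions.
3. For each unlabelled $\exists R.C\in\tau$, the conjunction of $\{C\}\cup\tau/R$, with labels erased, is satisfiable w.r.t. $\mathcal T$. The same holds with $C=\top$ for each unlabelled $(\ge n\,R)\in\tau$ with $n\geq1$.

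There are exponentially many types, and they can be computed in doubly exponential time.

Arrange the terms in a tree. The children of a new root are the individuals, and the children of a term $t$ are the terms $t\cdot f$. The *values* of a term are the types. The values of the root are the maps $\rho$ from individuals to types that satisfy two conditions:

- $C\in\rho(a)$ whenever $a{:}\,C$ is in $S_0$;
- $\rho(a)/R\subseteq\rho(b)$ whenever $aPb$ is in $S_0$ for all $P\in R$.

A value $\rho$ of the root is *compatible* with a value $\tau$ of $a$ if $\rho(a)=\tau$. A value $\tau$ of $t$ is compatible with a value $\tau'$ of $t\cdot f$ if the following holds. If $\tau$ contains the concept labelled by $f$, and $R$ is its role, then $\tau/R\subseteq\tau'$. If that concept is $\exists_fR.C$, then also $C\in\tau'$.

Let $X$ be a set of constraints $t{:}\,C$ with $C\in cl$. A *solution* for $X$ gives each node $s$ a value $\lambda(s)$, such that adjacent nodes have compatible values and $C\in\lambda(t)$ for all $t{:}\,C$ in $X$.

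**Lemma 4.1 (Solutions)** *$S_0\cup X$ is satisfiable iff there is a solution for $X$.*

*Proof.* Given a model, let $\lambda(t)$ be the set of concepts of $cl$ that hold at $t$, and give the root the induced map. This is a solution.

Conversely, given a solution $\lambda$, take the terms as elements and interpret the function symbols freely. Put $t$ into a concept name iff that name is in $\lambda(t)$. Add the edges of the ABox. Add an $R$-edge from $t$ to $t\cdot f$ whenever $\lambda(t)$ contains the concept labelled by $f$ and $R$ is its role.

For each unlabelled $\exists R.C\in\lambda(t)$, add a disjoint model of $\mathcal T$ as given by condition 3, with an $R$-edge from $t$ to the witness. Choose the functions in this model so that labelled and unlabelled concepts coincide. For each unlabelled $(\ge n\,R)\in\lambda(t)$, add $n$ such models.

No edge leaves an added model, so its elements keep their concepts. Every $R$-successor of $t$ has all of $\lambda(t)/R$ in its type, or satisfies it inside an added model. There are no at-most restrictions to check. So induction on $C$ shows that $C\in\lambda(t)$ implies $t\in C$. □

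Let $\mathrm{Dead}(X)$ be the least set of pairs of a node and one of its values that is closed under two rules:

(D1) $(t,\tau)$ is dead if some $t{:}\,C$ in $X$ has $C\notin\tau$.

(D2) $(s,v)$ is dead if $s$ has a neighbour $s'$ such that $(s',v')$ is dead for every value $v'$ of $s'$ compatible with $v$.

A set $Y$ of pairs *excludes* a concept $C$ at $t$ if it contains $(t,\tau)$ for all types $\tau$ with $C\in\tau$.

**Lemma 4.2 (Elimination)** *A pair $(s,v)$ lies outside $\mathrm{Dead}(X)$ iff some solution for $X$ has $\lambda(s)=v$. Hence, for $C\in cl$, we have $S_0\cup X\models t{:}\,\neg C$ iff $\mathrm{Dead}(X)$ excludes $C$ at $t$.*

*Proof.* By induction on derivations, no pair used by a solution is dead. Conversely, start from a pair that is not dead and proceed outwards through the tree. By (D2), every newly reached node has a compatible value that is not dead. By (D1), the chosen values respect $X$. The second claim follows by applying Lemma 4.1 to $X\cup\{t{:}\,C\}$. □

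Fix a set $Y$ of pairs, to be thought of as a guess of the dead ones. An instance of a default at $t$ is *$Y$-enabled* if $Y$ excludes none of its justifications, in simple form, at $t$. Let $X(Y)$ be the least set $X$ that contains the conclusion of each $Y$-enabled instance whose premise follows from $S_0\cup X$. Let $G(Y)$ be the least set of pairs closed under (D2) and the following rule:

(D3) $(t,\tau)$ is dead if a $Y$-enabled instance at $t$ has premise $C$ and conclusion $D$, where $D^s\notin\tau$ and the dead pairs exclude ${\sim}C$ at $t$.

**Lemma 4.3 (Fixpoints)** *$G(Y)=\mathrm{Dead}(X(Y))$. The extensions are exactly the sets $\mathrm{Th}(S_0\cup X(Y))$ with $G(Y)=Y$.*

*Proof.* By Lemma 4.2 and (D1), $\mathrm{Dead}(X(Y))$ is closed under (D3). It is also closed under (D2), so it contains $G(Y)$.

For the other inclusion, let $X'$ consist of the conclusions of those $Y$-enabled instances, with term $t$ and premise $C$, for which $G(Y)$ excludes ${\sim}C$ at $t$. Then $G(Y)$ is closed under (D1) for $X'$, so $\mathrm{Dead}(X')\subseteq G(Y)$. By Lemma 4.2, $X'$ is closed under the $Y$-enabled instances. Hence $X(Y)\subseteq X'$ and $\mathrm{Dead}(X(Y))\subseteq G(Y)$.

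Now observe that if $\mathcal E=\mathrm{Th}(S_0\cup X)$ and $Y=\mathrm{Dead}(X)$, then $X_{\mathcal E}=X(Y)$, again by Lemma 4.2. If $\mathcal E$ is an extension, take $X=X_{\mathcal E}$. This gives $X(Y)=X$ and $G(Y)=Y$. If $G(Y)=Y$, take $X=X(Y)$. This gives $X_{\mathcal E}=X$, so $\mathcal E$ is an extension. □

### 4.2 Complexity

We use two-way alternating Büchi automata on infinite trees of fixed branching degree. By the construction of Vardi (1998), their emptiness is decidable in time exponential in a polynomial in the degree and the number of states, and polynomial in the size of the alphabet and the transition table.

**Theorem 4.4 (Upper bound)** *For merge-free inputs, one can decide in doubly exponential time whether there is a satisfiable extension, and whether $a{:}\,C_0$ belongs to some, or to every, satisfiable extension.*

*Proof.* Embed our tree in the full tree whose directions are the individuals and the function symbols, and ignore the other nodes. Encode $Y$ by marking each node $s$ with the direction leading to it and with the set $\{v\mid(s,v)\in Y\}$.

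The condition under which (D2) or (D3) derives $(s,v)$ is a positive Boolean formula $\varphi_{s,v}$. Its atoms are pairs at $s$ and at its neighbours. It has exponential size and depends only on $v$ and the mark of $s$. We have $G(Y)=Y$ iff

(a) $\varphi_{s,v}$ is false in $Y$ for every $(s,v)\notin Y$, and

(b) every pair in $Y$ has a finite derivation.

The automaton has main states, one for the root and one for each direction. They visit all relevant nodes and check the recorded directions. For each value $v$ it has two further states. The state $n_v$ checks that $v$ is absent from the current mark. The state $g_v$ moves according to $\varphi_{s,v}$, where an atom $(s',v')$ means sending $g_{v'}$ to $s'$.

At a node $s$, a main state launches $g_v$ for each $v$ in the mark. For each other value $v$, it checks the dual of $\varphi_{s,v}$ using the states $n_{v'}$. Only main states may occur infinitely often on a branch of a run. By König's lemma, the automaton accepts exactly the encodings satisfying (a) and (b).

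By Lemmas 4.1–4.3, the extension given by $Y$ is satisfiable iff some value of the root is not in its mark. It contains $a{:}\,C_0$ iff $Y$ excludes ${\sim}C_0$ at $a$. The automaton can check either condition or its negation, so each of the three problems is an emptiness test. There are exponentially many states and directions, and the alphabet is doubly exponential. The time bound follows. □

**Theorem 4.5 (Completeness for 2EXPTIME)** *The problems of Theorem 4.4 are 2EXPTIME-complete. Satisfiability and entailment are 2EXPTIME-hard already for $\mathcal{ALC}$ rule systems with the single rule $A\Rightarrow B$.*

*Proof.* We reduce from acceptance by alternating Turing machines in exponential space (Chandra, Kozen, & Stockmeyer, 1981). On input $x$, the machine uses cells $0,\dots,2^n-1$, with $n$ polynomial in $|x|$, and starts on cell 0 in a non-halting state $q_0$. All computations halt. Halting states have no transitions, and other states have at least one for every symbol.

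Let $\Theta$ be the set of transitions. A word over $\Theta$ is *legal* if it can be executed from the initial configuration. For $\theta\in\Theta$, take the inclusion $\top\sqsubseteq\exists P_\theta.\top$ and call its function symbol $\theta$. There will be no other symbols.

Each model watches one tape cell. We use $n$ concept names as the bits of a counter, which holds the position of the watched cell minus that of the head, modulo $2^n$. The usual polynomial-size inclusions, with $\forall P_\theta$ on the right, decrement or increment the counter along $P_\theta$ as $\theta$ moves right or left. Let $\mathsf{Here}$ say that the counter is zero.

The concept name $\mathsf{Cell}_{q,\gamma}$ says that the state is $q$ and the watched cell holds $\gamma$. We assert of $a$, by a Boolean concept of polynomial size, that it is in $\mathsf{Cell}_{q_0,\gamma}$ if its counter addresses a cell initially holding $\gamma$. For each $\theta$ that goes from $q$ to $q'$, reading $\sigma$ and writing $\sigma'$, and for each tape symbol $\gamma$, we add

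$$\mathsf{Cell}_{q,\sigma}\sqcap\mathsf{Here}\sqsubseteq\forall P_\theta.\mathsf{Cell}_{q',\sigma'},\qquad\mathsf{Cell}_{q,\gamma}\sqcap\neg\mathsf{Here}\sqsubseteq\forall P_\theta.\mathsf{Cell}_{q',\gamma}.$$

We also add $\mathsf{Cell}_{q,\gamma}\sqsubseteq A$ for all $q$ and $\gamma$, and the following inclusions for acceptance:

- $\top\sqsubseteq\forall P_\theta.W$, if $\theta$ enters an accepting state;
- $\exists P_\theta.(B\sqcap W)\sqsubseteq W$, if $\theta$ leaves an existential state;
- $\sqcap_\theta\,\exists P_\theta.(B\sqcap W)\sqsubseteq W$, for each universal state $q$ and symbol $\sigma$, where $\theta$ ranges over the transitions for $(q,\sigma)$.

Let $w$ be legal. In any model, induction on $w$ shows that $a\cdot w\in\mathsf{Cell}_{q,\gamma}$, where $q$ is the state after $w$ and $\gamma$ is the content of the watched cell. So the first round adds $a\cdot w{:}\,B$. If the machine accepts, induction on an accepting computation tree shows that $W(a)$ is entailed.

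Suppose that the machine rejects. For $i<2^n$, define a model $\mathcal J_i$ on the free tree $\Theta^*$ as follows. The counter at the root is $i$. The concepts $\mathsf{Cell}_{q,\gamma}$ and $A$ are as small as the assertions and inclusions allow. The concept $B$ is the set of legal words. The concept $W$ consists of the illegal words and the legal words leading to a configuration from which the machine accepts. Each $\mathcal J_i$ satisfies

$$S=S_0\cup\{a{:}\,\neg W\}\cup\{a\cdot w{:}\,B\mid w\text{ is legal}\}.$$

Let $w$ be illegal, let $u\theta$ be its shortest illegal prefix, and let $i$ be the head position after $u$. In $\mathcal J_i$, the word $u$ is in $\mathsf{Here}$ and in exactly one $\mathsf{Cell}_{q,\gamma}$, and $\theta$ is not a transition for $(q,\gamma)$. Hence neither $u\theta$ nor any word below it is in $A$. So $S$ is closed under the rule.

It follows that $W(a)$ is entailed iff the machine accepts. Likewise, the system with the additional assertion $\neg W(a)$ is unsatisfiable iff the machine accepts. The system without that assertion is always satisfiable, as the $\mathcal J_i$ show, so hardness holds for all three problems. □

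## 5. Relation to previous work

### 5.1 Rules versus Inclusions

Suppose that the calculus of Buchheit et al. (1993) is extended by adding $s{:}\,B$ to any constraint system containing $s{:}\,A$, where $A$ and $B$ are concept names. This step is sound for the inclusion $A\sqsubseteq B$, and the canonical interpretation of a clash-free completion satisfies that inclusion. The step is the lazy unfolding used in practical reasoners (see Horrocks & Tobies, 2000). It preserves decidability, but it restores the contrapositive: from $\neg B(b)$ one derives $\neg A(b)$ by refutation.

Theorem 3.4 therefore contradicts no theorem of that paper. It shows that the paper's remark on rules does not carry over to rules that fire on what is entailed, which is the standard semantics for known individuals (Donini, Lenzerini, Nardi, Nutt, & Schaerf, 1998).

The closest result is that of Baader and Hollunder (1995), who proved Skolemized terminological default theories undecidable. Their language has agreements between attribute chains. With these, general inclusions are undecidable too (Baader, Bürckert, Nebel, Nutt, & Smolka, 1993), so their result does not separate rules from inclusions. It is nevertheless the usual reason given for confining defaults to named individuals (see the survey in Bonatti, Lutz, & Wolter, 2009). Theorem 3.4 obtains undecidability in languages whose inclusions are decidable in EXPTIME. Theorem 4.4 shows that, with unary Skolem functions, there is no such obstacle in $\mathcal{ALCR}$.

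Other undecidability results for rules over concept languages, such as those of Levy and Rousset (1998) and Motik and Rosati (2010), concern rule languages with several variables. Our rule has one variable and mentions no role.

### 5.2 Reasoning Techniques

Lemma 4.2 combines type elimination (Pratt, 1979) with the fact that local consistency suffices on trees (Freuder, 1982). Checking stable models with two-way automata is an idea of Eiter and Šimkus (2009), developed for logic programs with function symbols. What is added here is Lemma 4.3, which turns classical entailment inside Reiter's fixpoint into such a program over eliminated types.

Watching a single hidden tape cell, as in Theorem 4.5, is a standard device from games of incomplete information (Reif, 1984). Chains of functional roles are used as names for anonymous objects by Borgida, Toman, and Weddell (2016).

## 6. Discussion

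Blocking relies on the fact that only finitely many kinds of unknown individuals need to be distinguished. With rules this remains true in each round: by Lemma 3.6, the terms on which a rule fires form a regular set. With at-most restrictions it fails in the limit, where that set can be r.e.-complete. No refinement of blocking can therefore give a complete and terminating calculus.

Three options remain for a system that applies rules to unknown individuals. It can read them as inclusions and accept contraposition. It can require merge-freeness, which also permits arbitrary defaults, at the price of a second exponential. Or it can compute $S_1,S_2,\dots$ as an anytime procedure, which is sound and decidable at each stage and complete in the limit, but has no elementary time bound as the number of rounds grows.

Some questions are left open. Our upper bounds concern unary Skolem functions. They do not cover Skolemizations in which a function depends on all enclosing universal variables. Under the chain semantics we have proved undecidability only for $\mathcal{ALCNR}$, where the proof uses both number restrictions and role conjunction. We do not know whether both are needed.
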